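\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}[section]
\newcommand{\pf}{\noindent{\sc proof.} }
\newcommand{\epf}{\hfill$\square$\bigskip}

\title{Two-sided product bounds for eigenvectors, and lower bounds for eigenvalue gaps, of symmetric tridiagonal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Eigenvalue perturbation bounds for tridiagonal matrices can be derived from products of ratios that bound the decay of an eigenvector. We show how far such bounds can be improved. The eigenvalues of every unreduced real symmetric tridiagonal matrix of order $n$ can be ordered so that products of this type, with eigenvalues in place of diagonal entries, give the norms of the tails of all eigenvectors to within a factor $n^{7/2}$, from above and from below. No diagonal dominance is assumed. The same products bound all eigenvalue gaps from below. Conversely, distinct real numbers that satisfy a square-summed form of the gap bounds, with a constant in place of the power of $n$, are the eigenvalues of a matrix with the prescribed off-diagonals. We deduce two-sided estimates for the spike in aggressive early deflation. For unit off-diagonals and each fixed odd order, we also determine the rates at which Wilkinson-type pairs of eigenvalues can simultaneously close as the pairs are moved apart: the maximal exponents are the sums of two permutations.
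\end{abstract}

\section{Introduction}
A Hermitian perturbation $E$ moves an eigenvalue of a Hermitian matrix by at most $\|E\|_2$, and in the presence of structure it often moves it far less. We study this effect for the real symmetric tridiagonal matrix
\begin{equation}\label{A}
A=\begin{bmatrix}a_1&b_1&&\\ b_1&\ddots&\ddots&\\ &\ddots&\ddots&b_{n-1}\\ &&b_{n-1}&a_n\end{bmatrix},\qquad b_i>0,\quad n\ge2 .
\end{equation}
Nakatsukasa \cite{N} bounds the movement by integrating the derivative $x^TEx$ of an eigenvalue $\lambda$, after bounding the relevant components of its unit eigenvector $x$. If the Gerschgorin disks of rows $1,\dots,l-1$ exclude $\lambda$, his argument gives
\begin{equation}\label{old}
|x_k|\le\prod_{i=k}^{l-1}\frac{b_i}{|\lambda-a_i|-b_{i-1}},\qquad k<l\quad(b_0=0).
\end{equation}
With such products he accounts for the close pairs of eigenvalues of Wilkinson's matrices \cite{W} and for the success of aggressive early deflation \cite{BBM}.

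We ask how much room for improvement these bounds leave. The estimate \eqref{old} is one-sided, and it can miss by an exponential factor. For $b_i=1$ and diagonal $(\frac12,0,\dots,0,2)$, the eigenvalue $\frac52$ has $x_i$ proportional to $2^i$, whereas the interior factors in \eqref{old} equal $\frac23$. For odd $n$, zero diagonal and off-diagonals $2,1,2,1,\dots$, the eigenvalue $0$ has $|x_1|\le2^{-(n-1)/2}$, although it lies in every Gerschgorin disk.

Later work in the framework of \cite{N} covers singular values and Ritz values \cite{LAN,HN}, again under separation assumptions. Without such assumptions there is the classical identity \cite[Ch.~7]{Pbook}
\begin{equation}\label{classical}
|x_1x_n|=\frac{b_1\cdots b_{n-1}}{\prod_{\lambda'\ne\lambda}|\lambda-\lambda'|},
\end{equation}
where $\lambda'$ runs over the other eigenvalues. It does not say how the product is shared between $x_1$ and $x_n$. Ye \cite{Ye}, Parlett \cite{P96}, V\"omel and Parlett \cite{VP}, and recently Zhu and Nie \cite{ZN} relate close eigenvalues to localization in different submatrices, one cluster at a time. In the converse direction, the classical sufficient condition for realizing a spectrum with given off-diagonals requires every gap to be large compared with the off-diagonals \cite{Had}. Craig \cite{Cr} and P\"oschel \cite{Po} attach the eigenvalues to the sites of a lattice and allow gaps that decay subexponentially with the distance between sites.

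Our answer is that the product becomes accurate in both directions once the denominator in \eqref{old} is replaced by $|\lambda_l-\lambda_i|$, where $\lambda=\lambda_l$ and the eigenvalues are listed in a suitable order. We prove the following.
\begin{itemize}
\item For every matrix \eqref{A}, a single ordering makes these products estimate the tails of all eigenvectors to within a factor $n^{7/2}$. The same ordering gives lower bounds for all eigenvalue gaps (Theorem~\ref{main}).
\item The gap bounds are nearly the only constraints on the spectrum. If a square-summed form of them holds with the constant $1/(2e)$ in place of $n^7$, then a matrix with the given eigenvalues and off-diagonals exists (Theorem~\ref{conv}). Exponentially small gaps are allowed.
\item For unit off-diagonals and order $2m+1$, let $m$ pairs of eigenvalues lie near $h,2h,\dots,mh$ and one eigenvalue near $0$. As $h\to\infty$, the gaps within the pairs can be of order $h^{1-d_1},\dots,h^{1-d_m}$, with $d_p>0$, exactly when $d_p\le\sigma(p)+\tau(p)$ for two permutations $\sigma,\tau$ (Proposition~\ref{rates}).
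\end{itemize}
To our knowledge these results are new. The ordering depends on $A$ and we prove only that it exists, so our estimates describe the true sizes and do not replace \eqref{old} as an a priori bound. A power of $n$ in Theorem~\ref{main} is unavoidable, but we do not claim that our exponents are the best ones.

Two tools are borrowed. The LU factorization of the eigenvector matrix, with an explicit factor $L$, underlies the bidiagonal coordinates of Leite, Saldanha and Tomei \cite{LST}. The choice of a row ordering by nested volume sampling was used by Shah and Urschel \cite{SU} to obtain polynomial growth in Gaussian elimination. We obtain the nested sample from a theorem of Lyons \cite{Ly}.

Section~\ref{prelim} puts these tools in the form we need. Section~\ref{bounds} proves the two main theorems, and Section~\ref{cases} returns to the two phenomena studied in \cite{N}. The appendix shows that neither the power of $n$ nor, unless $\mathrm P=\mathrm{NP}$, a hard combinatorial search can be removed.

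\medskip
Notation: $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A$ in some ordering, \emph{not} necessarily by size. They are distinct because $b_i>0$. A unit eigenvector for $\lambda_l$ is $x^{(l)}$, and $x_J$ is the subvector of $x$ with indices in $J$. Submatrices are written as in MATLAB, and $\|\cdot\|_F$ is the Frobenius norm. Empty products equal $1$.

\section{Preliminaries}\label{prelim}
Given distinct real $\lambda_1,\dots,\lambda_n$ and positive $b_1,\dots,b_{n-1}$, define the vectors $\xi^{(l)}\in\mathbb R^n$ by
\begin{equation}\label{xi}
\xi^{(l)}_k=\prod_{i=k}^{l-1}\frac{b_i}{|\lambda_l-\lambda_i|}\quad(k\le l),\qquad
\xi^{(l)}_k=\prod_{i=l+1}^{k}\frac{b_{i-1}}{|\lambda_l-\lambda_i|}\quad(k\ge l).
\end{equation}
Thus $\xi^{(l)}_l=1$, and $\xi^{(l)}$ models an eigenvector centered at row $l$. For $1\le j\le k<l\le n$ put
\begin{equation}\label{r}
r_{jkl}=\frac{b_k\,\xi^{(j)}_k\xi^{(l)}_{k+1}}{|\lambda_j-\lambda_l|}
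=\frac{b_j\cdots b_{l-1}}{|\lambda_j-\lambda_l|\prod_{j<i\le k}|\lambda_j-\lambda_i|\prod_{k<i<l}|\lambda_l-\lambda_i|},
\qquad \rho_k=\sum_{j\le k}\sum_{l>k}r_{jkl}^2 .
\end{equation}
The number $r_{jkl}$ compares the coupling of two model vectors through the entry $b_k$ with the gap between their eigenvalues. We call $J$ a \emph{tail of $l$} if $J=\{1,\dots,k\}$ with $k\le l$, or $J=\{k,\dots,n\}$ with $k\ge l$.

Let $X$ be the orthogonal matrix whose $l$th row is $(x^{(l)})^T$. For $1\le k<n$ let
\[
M_k=X(k+1{:}n,\,1{:}k)\,X(1{:}k,\,1{:}k)^{-1},
\]
with its rows numbered $k+1,\dots,n$. The first lemma identifies $\xi^{(l)}$ and $r_{jkl}$ inside Gaussian elimination on $X$. The formula for $L$ is that of \cite[Prop.~3.6]{LST} in different notation.

\begin{lem}\label{lu}
For every ordering of the eigenvalues, $X=LU$ with $L$ unit lower triangular and $U$ upper triangular. The pivots $u_k=U_{kk}$ are nonzero, and
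\begin{align}
|x^{(l)}_1|&=|u_l|\,\xi^{(l)}_1,\label{first}\\
|L_{lk}|&=|u_l/u_k|\,\xi^{(l)}_k\quad(k\le l),\qquad |(L^{-1})_{kl}|=|u_k/u_l|\,\xi^{(l)}_k\quad(k\ge l),\label{L}\\
|(M_k)_{lj}|&=|u_l/u_j|\,r_{jkl}\quad(j\le k<l).\label{M}
\end{align}
\end{lem}
\pf Write $v_l=x_1^{(l)}$, $c_k=b_1\cdots b_{k-1}$ and $\omega_k(y)=\prod_{i<k}(y-\lambda_i)$. The three-term recurrence gives $X_{lk}=v_l\phi_k(\lambda_l)$, where $\phi_k$ is a polynomial of degree $k-1$ with leading coefficient $1/c_k$. In particular $v_l\ne0$. The matrix $N$ with entries $N_{lk}=v_l\omega_k(\lambda_l)$ is lower triangular and nonsingular. Expanding $\phi_k$ in $\omega_1,\dots,\omega_k$ shows that $X$ is $N$ times an upper triangular matrix with diagonal entries $1/c_k$. Hence the factorization exists, and
\begin{equation}\label{v}
v_l=\frac{u_lc_l}{\omega_l(\lambda_l)},\qquad
L_{lk}=\frac{v_l\,\omega_k(\lambda_l)}{u_kc_k}=\frac{u_lc_l}{u_kc_k}\prod_{k\le i<l}\frac1{\lambda_l-\lambda_i}\quad(k\le l).
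\end{equation}
This gives \eqref{first} and the first half of \eqref{L}. By Newton's interpolation formula, the inverse of $[\omega_k(\lambda_l)]_{l,k}$ maps function values to divided differences. Its $(k,l)$ entry is therefore $1/\prod_{i\le k,\,i\ne l}(\lambda_l-\lambda_i)$ for $l\le k$, and
\[
(L^{-1})_{kl}=\frac{u_kc_k}{v_l\prod_{i\le k,\,i\ne l}(\lambda_l-\lambda_i)}=\frac{u_kc_k}{u_lc_l}\prod_{l<i\le k}\frac1{\lambda_l-\lambda_i}.
\]
This is the second half of \eqref{L}. Finally, Lagrange interpolation of $\phi_1,\dots,\phi_k$ at $\lambda_1,\dots,\lambda_k$ gives
\begin{equation}\label{lag}
(M_k)_{lj}=\frac{v_l}{v_j}\prod_{i\le k,\,i\ne j}\frac{\lambda_l-\lambda_i}{\lambda_j-\lambda_i}.
\end{equation}
Insert $v_l$ and $v_j$ from \eqref{v} and cancel common factors to get \eqref{M}.\epf

The quality of an ordering is measured by the two numbers
\[
\mu=\Big(\sum_{k=1}^{n-1}\|M_k\|_F^2\Big)^{1/2},\qquad \nu=\max_{j,l}|u_l/u_j| .
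\]

\begin{lem}\label{tails}
For every ordering, $\sum_k\rho_k\le\nu^2\mu^2$. With $\Gamma=\nu(1+\mu)$ we also have, for every $l$ and every tail $J$ of $l$,
\begin{equation}\label{gam}
\Gamma^{-1}\|\xi^{(l)}_J\|_2\le\|x^{(l)}_J\|_2\le\Gamma\|\xi^{(l)}_J\|_2 .
\end{equation}
\end{lem}
\pf The first claim follows from \eqref{M}. Since $r_{kkl}=\xi^{(l)}_k$ and $r_{j,k,k+1}=\xi^{(j)}_{k+1}$, Lemma~\ref{lu} gives $|L_{lk}|=|(M_k)_{lk}|$ for $l>k$ and $|(L^{-1})_{k+1,j}|=|(M_k)_{k+1,j}|$ for $j\le k$. So $\|L-I\|_F\le\mu$ and $\|L^{-1}-I\|_F\le\mu$. As $X$ is orthogonal, both $U=L^{-1}X$ and $U^{-1}=X^TL$ have spectral norm at most $1+\mu$. The same then holds for $U(J,J)$ and for its inverse, which is $U^{-1}(J,J)$.

If $J=\{1,\dots,k\}$, then $X=LU$ gives $(x^{(l)}_J)^T=L(l,J)\,U(J,J)$. If $J=\{k,\dots,n\}$, then $X^T=U^{-1}L^{-1}$ gives $x^{(l)}_J=U^{-1}(J,J)\,L^{-1}(J,l)$. By \eqref{L}, the moduli of the entries of $L(l,J)$ in the first case, and of $L^{-1}(J,l)$ in the second, are within a factor $\nu$ of the entries of $\xi^{(l)}_J$.\epf

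To find an ordering with small $\mu$ and $\nu$ we use the following theorem of Lyons \cite{Ly}; see also \cite[Thm.~2.7]{Ly2} and the discussion of Strassen's theorem preceding it. For a subspace $H\subset\mathbb R^n$ spanned by the orthonormal columns of an $n$-by-$k$ matrix $Y$, let $P^H$ be the probability measure $P^H(S)=\det Y(S,:)^2$ on the $k$-element subsets of $\{1,\dots,n\}$. \emph{If $H\subset H'$, then there is a random pair $(S,S')$ with marginals $P^H$ and $P^{H'}$ such that $S\subset S'$ with probability one.} The next lemma follows the nested sampling idea of \cite[Sec.~3]{SU}.

\begin{lem}\label{order}
There is an ordering for which $\mu^2\le n^3/3$, $\nu\le n^2$, and $(\sqrt2\,n)^{-1}\le|u_l|\le\sqrt2\,n$ for all $l$.
\end{lem}
\pf Start from any ordering and put $P(S)=\det X(S,1{:}|S|)^2$, with $P(\emptyset)=1$. By Lemma~\ref{lu}, applied to an ordering that begins with $S$, we have $P(S)>0$. Apply Lyons' theorem to the spans of the first $k-1$ and the first $k$ columns of $X$, and join the resulting couplings into a Markov chain. This produces random sets $\emptyset=S_0\subset S_1\subset\dots\subset S_n$ with $\Pr[S_k=S]=P(S)$ for $|S|=k$. Reorder the eigenvalues by putting the element of $S_k\setminus S_{k-1}$ in position $k$.

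By Cramer's rule, the squares of the entries of $M_k$ for the new ordering are the numbers $P(S_k\setminus\{j\}\cup\{l\})/P(S_k)$ with $j\in S_k$ and $l\notin S_k$. Hence
\[
\mathbb E\|M_k\|_F^2=\sum_{|S|=k}\ \sum_{j\in S,\ l\notin S}P(S\setminus\{j\}\cup\{l\})=k(n-k),
\]
and so $\mathbb E\mu^2\le n^3/6$. The new pivots satisfy $u_k^2=P(S_k)/P(S_{k-1})$. Bounding the numerator of $u_k^2$, and then that of $u_k^{-2}$, by the sum over all its possible values, we get
\[
\mathbb Eu_k^2\le\sum_{|S|=k-1}\sum_{l\notin S}P(S\cup\{l\})=k,\qquad
\mathbb Eu_k^{-2}\le\sum_{|S|=k}\sum_{j\in S}P(S\setminus\{j\})=n-k+1 .
\]
So $D=\sum_k(u_k^2+u_k^{-2}-2)$, a sum of nonnegative terms, has mean at most $n(n-1)$. Some outcome therefore has $6\mu^2/n^3+D/(n(n-1))\le2$. For this outcome $\mu^2\le n^3/3$, and for $j\ne l$,
\[
2|u_l/u_j|\le u_l^2+u_j^{-2}\le D+4\le2n(n-1)+4\le2n^2 .
\]
The bounds on $\nu$ and $|u_l|$ follow.\epf

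\section{Two-sided bounds and their converse}\label{bounds}
We can now prove the main result.

\begin{thm}\label{main}
The eigenvalues of any matrix $A$ as in \eqref{A} can be ordered so that the following hold together.
\begin{itemize}
\item[\rm(a)] For every $l$ and every tail $J$ of $l$,
\[
n^{-7/2}\|\xi^{(l)}_J\|_2\le\|x^{(l)}_J\|_2\le n^{7/2}\|\xi^{(l)}_J\|_2 .
\]
\item[\rm(b)] For every $l$, $\ (\sqrt2\,n)^{-1}\xi^{(l)}_1\le|x^{(l)}_1|\le\sqrt2\,n\,\xi^{(l)}_1$.
\item[\rm(c)] $\sum_k\rho_k\le n^7$. In particular,
\begin{equation}\label{gap}
|\lambda_j-\lambda_l|\ge n^{-7/2}\,b_k\,\xi^{(j)}_k\xi^{(l)}_{k+1}\qquad\mbox{for all }j\le k<l .
\end{equation}
\end{itemize}
\end{thm}
\pf Take the ordering of Lemma~\ref{order}. Then $\nu^2\mu^2\le n^7$, and $\nu(1+\mu)\le n^2(1+n^{3/2}/\sqrt3)\le n^{7/2}$ because $n\ge2$. Lemma~\ref{tails} gives (a) and (c), and \eqref{first} gives (b).\epf

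We add three comments on the statement.
\begin{itemize}
\item Since $\xi^{(l)}_l=1$, a leading or trailing part of $x^{(l)}$ that contains position $l$ has norm between $n^{-7/2}$ and $1$. So (a) determines the norm of every leading and every trailing part of every eigenvector, up to a power of $n$.
\item The identity \eqref{classical} reads $|x^{(l)}_1x^{(l)}_n|=\xi^{(l)}_1\xi^{(l)}_n$ in every ordering. By (b), one ordering splits it into its two factors for all $l$ at once, to within $\sqrt2\,n$.
\item In \cite{N} a gap of Wilkinson's matrix is bounded from \emph{above} by an off-diagonal entry times two decay products. Inequality \eqref{gap} bounds every gap of every matrix \eqref{A} from \emph{below} by an expression of that form.
\end{itemize}

Inserting (a) into the integration argument of \cite{N} gives a perturbation bound together with a perturbation that attains it up to a power of $n$.

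\begin{prop}\label{sens}
Use the ordering of Theorem~\ref{main}. Let $J$ be a tail of $l$, let $\gamma=\min_{i\ne l}|\lambda_l-\lambda_i|$, and let $0<\epsilon\le\gamma/4$. If $E$ is real symmetric, vanishes outside $J\times J$ and has $\|E\|_2\le\epsilon$, then the eigenvalue $\widehat\lambda_l$ of $A+E$ nearest to $\lambda_l$ satisfies
\[
|\widehat\lambda_l-\lambda_l|\le2n^7\epsilon\,\|\xi^{(l)}_J\|_2^2 .
\]
For the choice $E(J,J)=\epsilon I$ it satisfies $\widehat\lambda_l-\lambda_l\ge\frac12n^{-7}\epsilon\,\|\xi^{(l)}_J\|_2^2$.
\end{prop}
\pf Let $\lambda(t)$, $0\le t\le1$, be the eigenvalue of $A+tE$ that continues $\lambda_l$. By Weyl's theorem it stays at distance at least $\gamma-2t\epsilon$ from the other eigenvalues, and $\lambda(1)=\widehat\lambda_l$. A smooth real unit eigenvector $x(t)$ satisfies $\lambda'=x^TEx$ and $x'=-(A+tE-\lambda I)^\dagger Ex$, where $\dagger$ denotes the pseudoinverse. Hence $f(t)=\|x_J(t)\|_2^2$ obeys $|f'|\le2\epsilon f/(\gamma-2t\epsilon)$. The integral of $2\epsilon/(\gamma-2t\epsilon)$ over $[0,1]$ is at most $\log2$, so $\frac12f(0)\le f(t)\le2f(0)$. Now $|\lambda'|\le\epsilon f$, with $\lambda'=\epsilon f$ for the stated choice of $E$. Integrate and use Theorem~\ref{main}(a).\epf

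The next theorem constructs matrices. It shows that Theorem~\ref{main}(c), with a smaller right-hand side, is sufficient as well as necessary.

\begin{thm}\label{conv}
Let $\lambda_1,\dots,\lambda_n$ be distinct real numbers and let $b_1,\dots,b_{n-1}>0$. Suppose that
\[
\rho_k\le\frac1{2e}\qquad\mbox{for }k=1,\dots,n-1 .
\]
Then there are real $a_1,\dots,a_n$ such that the matrix \eqref{A} has eigenvalues $\lambda_1,\dots,\lambda_n$. For this matrix and the given ordering, \eqref{gam} holds with $\Gamma=3\sqrt n$, and $e^{-1/4}\le|x_1^{(l)}|/\xi_1^{(l)}\le e^{1/4}$ for all $l$.
\end{thm}
\pf We find the pivots of the eigenvector matrix by a fixed point argument. Let $c_k$ and $\omega_k$ be as in the proof of Lemma~\ref{lu}. For $z=(z_1,\dots,z_{n-1})\in[1,\sqrt e\,]^{n-1}$, set $z_0=z_n=1$ and define
\[
u_l=\sqrt{z_{l-1}/z_l},\qquad v_l=\frac{u_lc_l}{\omega_l(\lambda_l)},\qquad N_{lk}=v_l\,\omega_k(\lambda_l).
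\]
The matrix $N$ is lower triangular with diagonal entries $u_lc_l$. Let
\[
M_k(z)=N(k+1{:}n,\,1{:}k)\,N(1{:}k,\,1{:}k)^{-1}.
\]
Lagrange interpolation of $\omega_1,\dots,\omega_k$ shows that $M_k(z)$ satisfies \eqref{lag}, and hence \eqref{M}. Since $e^{-1/4}\le u_l\le e^{1/4}$, we get $\|M_k(z)\|_F^2\le e\rho_k\le\frac12$. Consequently
\[
F_k(z)=\det\big(I+M_k(z)^TM_k(z)\big)\qquad\mbox{satisfies}\qquad1\le F_k(z)\le\exp\|M_k(z)\|_F^2\le\sqrt e .
\]
Thus $F=(F_1,\dots,F_{n-1})$ maps the cube continuously into itself. By Brouwer's theorem it has a fixed point $z$, which we use from now on.

The Gram determinant of the first $k$ columns of $N$ is
\[
\det N(1{:}k,1{:}k)^2\,F_k(z)=z_k\prod_{l\le k}u_l^2c_l^2=\prod_{l\le k}c_l^2 .
\]
This also holds for $k=n$, with $F_n=1$. So in the QR factorization $N=XR$ with positive diagonal we have $R_{kk}=c_k$. It follows that $X_{lk}=v_l\phi_k(\lambda_l)$, where $\phi_k$ has degree $k-1$ and leading coefficient $1/c_k$.

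Define $A=X^T\mathrm{diag}(\lambda_1,\dots,\lambda_n)X$. For $k<n$ the polynomial $y\phi_k(y)-b_k\phi_{k+1}(y)$ has degree less than $k$, so it is a combination of $\phi_1,\dots,\phi_k$. The columns of $X$ are orthonormal, so $A_{k+1,k}=b_k$ and $A_{ik}=0$ for $i>k+1$. Being symmetric, $A$ has the form \eqref{A}, and the rows of $X$ are its eigenvectors.

Finally, $X=NR^{-1}$ has pivots $u_l$, and its matrices $M_k$ are the $M_k(z)$. So $\nu\le\sqrt e$ and $\mu^2\le(n-1)/2$, which gives $\nu(1+\mu)\le\sqrt{3en/2}\le3\sqrt n$. The last claims follow from Lemma~\ref{tails} and \eqref{first}.\epf

The constant $1/(2e)\approx0.184$ cannot be replaced by one larger than $\frac14$. Indeed, for $n=2$ a matrix exists exactly when $|\lambda_1-\lambda_2|\ge2b_1$, that is, when $\rho_1\le\frac14$.

\section{The two case studies}\label{cases}
\subsection{Wilkinson's matrix}
The matrix $W^+_{2m+1}$ has diagonal $m,\dots,1,0,1,\dots,m$ and unit off-diagonals. By Weyl's theorem its eigenvalues $\theta_0<\dots<\theta_{2m}$ satisfy
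\begin{equation}\label{near}
\big|\theta_i-\lceil i/2\rceil\big|\le2 .
\end{equation}
The gap $\delta_p=\theta_{2p}-\theta_{2p-1}$ is estimated from above in \cite[Sec.~4.2]{N} by about $1/(p\,((p-2)!)^2)$, which is at most $p^3/(p!)^2$. We show that the geometric mean of these estimates, taken over any number of top pairs, is within a fixed power of $n$ of a lower bound. This remains true for every other matrix with $b_i\ge1$ that satisfies \eqref{near}.

\begin{prop}\label{wilk}
Let $A$ in \eqref{A} have order $n=2m+1$, all $b_i\ge1$, and eigenvalues satisfying \eqref{near}. Then
\[
\prod_{p=s}^m\delta_p\ \ge\ \prod_{p=s}^m\frac{1}{n^{12}\,(p!)^2}\qquad\mbox{for }s=1,\dots,m .
\]
\end{prop}
\pf Give $\theta_i$ the label $\lceil i/2\rceil$. Eigenvalues with labels $p$ and $q$ differ by at most $|p-q|+4$. In the ordering of Theorem~\ref{main}, let $\kappa(p,q)\le2$ be the number of eigenvalues with label $q$ placed between the two with label $p$. By \eqref{gap},
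\[
\delta_p\ge n^{-7/2}\prod_{q\ne p}(|p-q|+4)^{-\kappa(p,q)} .
\]
Two pairs of positions are separated, interlaced or nested, so $\kappa(p,q)+\kappa(q,p)\le2$ for distinct $p,q\ge1$. Multiplying over $p\ge s$ therefore gives
\[
\prod_{p=s}^m\delta_p\ge\prod_{p=s}^m\Big(n^{-7/2}\prod_{q=0}^{p-1}(p-q+4)^{-2}\Big).
\]
It remains to note that $\prod_{q=0}^{p-1}(p-q+4)=p!\binom{p+4}{4}\le p!\,n^4$.\epf

\subsection{All patterns of close pairs}
In Wilkinson's matrix some pairs are much closer than others. We now ask which other patterns can occur when no off-diagonal is small. Let $n=2m+1$, and consider $n$ distinct real numbers that form the groups
\begin{equation}\label{pairs}
\{\alpha_0\},\quad\{\alpha_1,\alpha_1+\delta_1\},\quad\dots,\quad\{\alpha_m,\alpha_m+\delta_m\},\qquad\delta_p>0 .
\end{equation}
Suppose that the distance between any two numbers from different groups lies in $[g,G]$, where $G\ge1$.

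\begin{thm}\label{pat}
{\rm(a)} If the numbers \eqref{pairs} are the eigenvalues of a matrix \eqref{A} with all $b_i\ge1$, then there are permutations $\sigma,\tau$ of $\{1,\dots,m\}$ such that
\[
\delta_p\ge n^{-7/2}\,G\,(1/G)^{\sigma(p)+\tau(p)}\qquad\mbox{for all }p .
\]
{\rm(b)} If $g\ge3$ and there are permutations $\sigma,\tau$ such that
\[
\delta_p\ge g\,(3/g)^{\sigma(p)+\tau(p)}\qquad\mbox{for all }p,
\]
then the numbers \eqref{pairs} are the eigenvalues of a matrix \eqref{A} with all $b_i=1$.
\end{thm}
\pf (a) Let pair $p$ occupy the positions $j_p<l_p$ in the ordering of Theorem~\ref{main}. By \eqref{gap}, $\delta_p\ge n^{-7/2}G^{1-(l_p-j_p)}$. Define permutations by $\sigma(p)=\#\{q:j_q\ge j_p\}$ and $\tau(p)=\#\{q:l_q\le l_p\}$. At least $m-\sigma(p)$ positions precede $j_p$, and at least $m-\tau(p)$ follow $l_p$. Hence $j_p\ge m+1-\sigma(p)$ and $l_p\le m+1+\tau(p)$, so $l_p-j_p\le\sigma(p)+\tau(p)$.

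(b) Put $\alpha_0$ in position $m+1$, put $\alpha_p$ in position $m+1-\sigma(p)$, and put $\alpha_p+\delta_p$ in position $m+1+\tau(p)$. The members of pair $p$ are then $s_p=\sigma(p)+\tau(p)$ positions apart, and $\delta_pg^{s_p-1}\ge3^{s_p}$.

We claim that $\xi^{(j)}_k\le3^{-d}$, where $d=|j-k|$. The reciprocal of $\xi^{(j)}_k$ is a product of $d$ distances from $\lambda_j$. If none of them is the distance to the partner of $\lambda_j$, each is at least $3$. Otherwise $\lambda_j$ belongs to a pair $p$ with $s_p\le d$, and the product is at least $\delta_pg^{d-1}\ge3^{s_p}g^{d-s_p}\ge3^d$. This proves the claim.

If $\lambda_j$ and $\lambda_l$ are not partners, the claim and $|\lambda_j-\lambda_l|\ge3$ give $r_{jkl}\le3^{-(l-j)}$. If they form pair $p$, then $r_{jkl}\le1/(\delta_pg^{s_p-1})\le3^{-(l-j)}$ as well. For fixed $k$, at most $d$ index pairs $j\le k<l$ have $l-j=d$. Therefore
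\[
\rho_k\le\sum_{d\ge1}d\,9^{-d}=\frac9{64}<\frac1{2e},
\]
and Theorem~\ref{conv} applies.\epf

When the groups are moved apart, the exponents in (a) and (b) agree.

\begin{prop}\label{rates}
Fix $m\ge1$ and real $d_1,\dots,d_m>0$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] For all large $h$ there is a matrix \eqref{A} of order $2m+1$ with all $b_i=1$ and eigenvalues \eqref{pairs} such that, as $h\to\infty$, we have $\alpha_p=ph+o(h)$ for $p\ge0$ and $\delta_p=\Theta(h^{1-d_p})$ for $p\ge1$.
\item[\rm(ii)] There are permutations $\sigma,\tau$ of $\{1,\dots,m\}$ with $d_p\le\sigma(p)+\tau(p)$ for all $p$.
\end{itemize}
\end{prop}
\pf Given (i), apply Theorem~\ref{pat}(a) with $G=(m+1)h$. One pair $(\sigma,\tau)$ occurs along a sequence $h\to\infty$, and comparing powers of $h$ gives (ii). Given (ii) and $h\ge6$, apply Theorem~\ref{pat}(b) with $g=h/2$, $\alpha_p=ph$ and $\delta_p=g(3/g)^{d_p}\le g$.\epf

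\paragraph{Simple example}
The choice $\sigma(p)=\tau(p)=p$ lists the eigenvalues in the pattern of Wilkinson's diagonal and gives the exponents $2,4,\dots,2m$. By (ii), this pattern maximizes the sum of the $s$ largest exponents for every $s$. The choice $\sigma(p)=p$, $\tau(p)=m+1-p$ makes all $m$ gaps of order $h^{-m}$.

For $5$-by-$5$ matrices the maximal exponent vectors are $(2,4)$, $(3,3)$ and $(4,2)$. So the two gaps can be of orders $h^{-1}$ and $h^{-3}$, or both of order $h^{-2}$, but they cannot be of orders $h^{-3/2}$ and $h^{-5/2}$. The set of attainable exponents is not convex. Hence no family of lower bounds on products of powers of the gaps, such as those in Proposition~\ref{wilk}, can describe it.

\subsection{Aggressive early deflation}
Let $A_2$ be the trailing $k$-by-$k$ submatrix of $A$, where $2\le k<n$. Aggressive early deflation diagonalizes $A_2$. This turns the entry $b_{n-k}$ into a spike $w$, whose entries are $b_{n-k}$ times the first components of the unit eigenvectors of $A_2$. An eigenvalue of $A_2$ is deflated when its spike entry is negligible. The analysis in \cite[Sec.~4.3]{N} assumes that the target eigenvalue is separated from a long run of diagonal entries. The following estimate needs no such assumption, and it bounds the spike from both sides.

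\begin{prop}
The eigenvalues $\theta_1,\dots,\theta_k$ of $A_2$ can be ordered so that the corresponding spike entries satisfy
\[
\frac{\pi_l}{\sqrt2\,k}\le|w_l|\le\sqrt2\,k\,\pi_l,\qquad\mbox{where}\quad
\pi_l=b_{n-k}\prod_{i=1}^{l-1}\frac{b_{n-k+i}}{|\theta_l-\theta_i|},\quad l=1,\dots,k .
\]
\end{prop}
\pf Apply Theorem~\ref{main}(b) to $A_2$.\epf

With the test $|w_l|\le\mathrm{tol}$, every $\theta_l$ with $\pi_l\le\mathrm{tol}/(\sqrt2\,k)$ is deflated, and no $\theta_l$ with $\pi_l>\sqrt2\,k\,\mathrm{tol}$ is. So up to a factor linear in the window size, every deflation comes from a small product of ratios.

\appendix
\section{Limits of the criterion}
\subsection{A power of $n$ is needed}
\begin{prop}
Let $a_i=0$ and $b_i=1$ for all $i$, and let $n=2k$. For every ordering of the eigenvalues,
\[
|x^{(1)}_1|\le\sqrt{2/(n+1)}\;\xi^{(1)}_1\qquad\mbox{and}\qquad\rho_k\ge n/32 .
\]
So each part of Theorem~\ref{main} requires a factor that grows like a power of $n$.
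\end{prop}
\pf The eigenvector components have the form $\sqrt{2/(n+1)}\sin\vartheta$, and $\xi^{(1)}_1=1$. This gives the first claim.

The eigenvalues lie in $[-2,2]$. Let $f(y)=\sum_if_iy^i$ be the monic polynomial of degree $k$ with $f(2\cos\vartheta)=2\cos k\vartheta$, and define the $k$-by-$k$ matrix $C$ by
\[
C_{lj}=\xi^{(l)}_{k+1}\,\frac{f(\lambda_l)-f(\lambda_j)}{\lambda_l-\lambda_j}\,\xi^{(j)}_k,\qquad j\le k<l .
\]
Then $|C_{lj}|\le4r_{jkl}$. The middle factor equals $\sum_{p,q=0}^{k-1}f_{p+q+1}\lambda_l^p\lambda_j^q$, and the Hankel matrix $[f_{p+q+1}]$ has ones on its antidiagonal and zeros below it. So the determinant of the matrix of middle factors is, up to sign, the product of the Vandermonde determinants of $\lambda_1,\dots,\lambda_k$ and of $\lambda_{k+1},\dots,\lambda_n$. By \eqref{xi}, the moduli of these two determinants are the reciprocals of $\prod_{j\le k}\xi^{(j)}_k$ and $\prod_{l>k}\xi^{(l)}_{k+1}$. Hence $|\det C|=1$. The arithmetic--geometric mean inequality for the squared singular values gives $k\le\|C\|_F^2\le16\rho_k$.\epf

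\subsection{The search over orderings}
Theorems~\ref{main} and~\ref{conv} involve a choice among $n!$ orderings. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test on the spectrum can replace this choice, even if it may err by an exponential factor in the off-diagonals.

We use the following theorem of Yu, Hoogeveen and Lenstra \cite{YHL} on restricted numerical three-dimensional matching. \emph{Given integers $d_1,\dots,d_m\in[2,2m]$ with sum $m(m+1)$, it is NP-complete to decide whether there are permutations $\sigma,\tau$ with $d_p=\sigma(p)+\tau(p)$ for all $p$.}

\begin{prop}
Given $n$ distinct rational numbers written in binary, it is NP-hard to distinguish the following two cases.
\begin{itemize}
\item[\rm(i)] They are the eigenvalues of a matrix \eqref{A} with all $b_i=1$.
\item[\rm(ii)] Every matrix \eqref{A} with these eigenvalues has $\min_ib_i<2^{-n}$.
\end{itemize}
\end{prop}
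\pf Given $d_1,\dots,d_m$, let $n=2m+1$ and $g=2^{4n^2}$. Take the numbers \eqref{pairs} with $\alpha_p=2gp$ and $\delta_p=g(3/g)^{d_p}$. Each has $O(n^3)$ bits, and distances between groups lie in $[g,ng]$. If the permutations exist, then (i) holds by Theorem~\ref{pat}(b).

Suppose that (ii) fails, so that some $A$ with these eigenvalues has all $b_i\ge2^{-n}$. Apply Theorem~\ref{pat}(a) to $2^nA$ with $G=2^nng$. We obtain permutations whose sums $s_p=\sigma(p)+\tau(p)<n$ satisfy $2^n\delta_p\ge n^{-7/2}(2^nng)^{1-s_p}$. This rearranges to
\[
g^{d_p-s_p}\le n^{s_p+5/2}\,3^{d_p}\,2^{ns_p}<2^{2n^2}\,2^{n^2}\,2^{n^2}=g .
\]
So $d_p\le s_p$ for all $p$. Both sides sum to $m(m+1)$, hence $d_p=s_p$ for all $p$.\epf

\end{document}
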